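# One can hear the activation function of a one-hidden-layer neural network with bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the activation function $f$ can be recovered from the limiting spectrum of the random feature matrix $M=YY^*/m$, where $Y=f(WX/\sqrt{n_0}+B)$. Without bias the spectrum retains only two numbers. We prove that with a Gaussian bias of any positive variance, the limiting spectra for an arbitrarily short interval of width ratios determine $f$ up to the symmetries $f\mapsto\pm f(\pm\,\cdot)+c$. This holds for a class containing ReLU, tanh, GELU, the sine and all piecewise polynomials, and the uniqueness is among all measurable functions of polynomial growth. Among polynomials, a single limiting spectrum determines $f$. We also show that the quartic equation proposed by Piccolo and Schröder for the biased model holds only for affine $f$. The proofs rest on the factorisation of entire functions under composition and on a transcendence property of the Stieltjes transform of the Gaussian law.

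## 1 Introduction

The choice of the activation function is one of the basic decisions in the design of a neural network. Its effect can be computed exactly for one hidden layer with random weights. If only the output layer is fitted, by ridge regression, the training error is governed by the resolvent of $M=YY^*/m$, where the columns of $Y$ are the $n_1$ hidden features of $m$ samples in $\mathbb R^{n_0}$ [16, 17].

For $Y=f(WX/\sqrt{n_0})$ with $n_0/m\to\phi$ and $n_0/n_1\to\psi$, Pennington and Worah [17] and Benigni and Péché [5] showed that the Stieltjes transform $g$ of the limiting spectral distribution solves

$$1+zg=\theta_1\hat g-\frac{\theta_2}{\psi}(1+zg)\hat g+\frac{\theta_2(\theta_1-\theta_2)}{\psi}\hat g^2,\qquad \hat g:=g\Bigl(1-\frac\phi\psi(1+zg)\Bigr).\tag{1}$$

Here $\theta_1=\operatorname{Var}f(Z)$ and $\theta_2=(\mathbf Ef'(Z))^2$, with $Z$ standard Gaussian. Every non-affine activation therefore has an infinite-dimensional family of partners with the same spectra at all widths. Such reductions to a few Gaussian integrals have been used to replace standard activations by ternary ones [21] and to optimise over activations [22]. Limiting spectra are also known for several layers [12], variance profiles [9] and heavy-tailed weights [13].

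Piccolo and Schröder [18] added a Gaussian bias to each neuron. They observed that one kind of isospectrality is then lost: no activation preserves the Marchenko–Pastur law from layer to layer. They also stated that (1) persists with two modified parameters, which would leave the isospectral families as large as before. Adlam, Levinson and Pennington [1] had obtained a different description, in which the conditional Gaussian integrals given the bias enter non-linearly.

These works compute the spectrum from the activation. We ask the inverse question, in the spirit of Kac [14]: *which activation functions are isospectral in the presence of a bias?* We know of no earlier work on it; an inverse problem for a different matrix ensemble is treated in [23]. The formula of [1] does not settle the question. It involves only the joint *distribution* of two non-linear transforms of $f$ at a Gaussian point, and a distribution does not in general determine a function, even an entire one.

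We show that for the activations in common use only the trivial partners survive. Section 2 states the results and resolves the discrepancy between [1] and [18] in favour of [1]. Section 3 explains the argument, and the appendices contain the complete proofs.

## 2 Model and main results

Let $X\in\mathbb R^{n_0\times m}$ have i.i.d. standard Gaussian entries. Let $W\in\mathbb R^{n_1\times n_0}$ have i.i.d. centred entries with unit variance and finite moments of all orders. Let $B_{ij}=b_i$, where the $b_i$ are i.i.d. copies of $b\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The three matrices are independent. We consider

$$M=\frac1mYY^*,\qquad Y=f\Bigl(\frac{WX}{\sqrt{n_0}}+B\Bigr),\qquad \frac{n_0}m\to\phi\in(0,\infty),\quad\frac{n_0}{n_1}\to\psi\in(0,\infty).$$

An *activation* is any Borel function $f:\mathbb R\to\mathbb R$ of polynomial growth. Functions that agree almost everywhere are identified. Put $F(x)=\mathbf Ef(x+Z)$ and $H(x)=\mathbf Ef(x+Z)^2$, and define

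$$v=H-F^2=\sum_{k\ge1}\frac{(F^{(k)})^2}{k!},\qquad\beta=(F')^2,\qquad\alpha=v-\beta\ge0.\tag{2}$$

The series is Parseval's identity for the Hermite expansion of $f(x+\cdot)$. Inside expectations, $v,\alpha,\beta$ are evaluated at $b$. Objects attached to a second activation $\tilde f$ carry a tilde.

Our starting point is a version of [1, Theorem 1]. It is proved in Appendix D under the present assumptions.

**Proposition 2.1.** *For $s>0$ let $u=u(s,\psi)\in(0,1]$ be the unique solution of*

$$\psi(1-u)=\mathbf E\frac{u\beta}{s+\alpha+u\beta}.\tag{3}$$

*There is a probability measure $\nu$ on $[0,\infty)$ such that*

$$S(s):=\int\frac{d\nu(x)}{x+s}=\mathbf E\frac1{s+\alpha+u\beta}.\tag{4}$$

*The empirical spectral distribution of $M$ converges weakly in probability to the measure $\mu=\mu_{\phi,\psi}(f)$ obtained from $\nu$ by the Marchenko–Pastur equation*

$$g(z)=\int\frac{d\nu(x)}{x\bigl(1-\frac\phi\psi(1+zg(z))\bigr)-z},\qquad g(z)=\int\frac{d\mu(x)}{x-z}.\tag{5}$$

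We call $f$ and $\tilde f$ *equivalent* if $\tilde f(x)=\pm f(\pm x)+c$ for some choice of the two signs and some constant $c$. Equivalent activations have the same limiting spectra. We call $f$ and $\tilde f$ *isospectral at $\sigma$* if $\mu_{\phi,\psi}(f)=\mu_{\phi,\psi}(\tilde f)$ for a set of pairs $(\phi,\psi)$ whose second coordinates have an accumulation point in $(0,\infty)$.

An activation is *sectorial* if, for some $a\ge0$, its restrictions to $[a,\infty)$ and $(-\infty,-a]$ extend holomorphically to neighbourhoods of the closed sectors

$$\Delta_\pm=\{z:|\Im z|\le\pm\Re z-a\},$$

with polynomial growth on these sectors. No regularity is required on $[-a,a]$.

**Theorem 2.2.** *Let $\sigma>0$. Let $f$ be sectorial or of the form $A\cos(\omega x+\theta)+c$, and let $\tilde f$ be any activation. Then $f$ and $\tilde f$ are isospectral at $\sigma$ if and only if they are equivalent.*

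**Remark 2.3.**

(i) Piecewise polynomials with finitely many pieces are sectorial. This covers ReLU, $|x|$, hard tanh and quantised activations. Bounded functions of compact support are sectorial too, as are tanh, sigmoid, softplus, SiLU and ELU. So are erf and GELU, because $|e^{-z^2}|\le1$ for $|\Im z|\le|\Re z|$.

(ii) The bias variance is fixed and may be arbitrarily small. For example, no quantised activation reproduces the spectra of ReLU or tanh once a bias is present.

For completely arbitrary pairs we obtain the same conclusion outside a discrete set of bias variances.

**Theorem 2.4.** *For any two inequivalent activations, the set of $\sigma$ at which they are isospectral has no accumulation point in $(0,\infty)$.*

### 2.1 Polynomial case

For polynomials the width need not be varied, and no bound on the degrees is needed.

**Theorem 2.5.** *Fix any $\sigma,\phi,\psi>0$. If $f$ and $\tilde f$ are polynomials with $\mu_{\phi,\psi}(f)=\mu_{\phi,\psi}(\tilde f)$, then they are equivalent.*

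### 2.2 The quartic equation

In our notation, the additive-bias theorem of [18, Section 2.1] asserts (1) with $\theta_1=\mathbf Ev$ and $\theta_2=\mathbf E\beta$. This is incompatible with the theorems above, and we can say exactly when it holds.

**Proposition 2.6.** *Fix $\sigma,\phi,\psi>0$. The Stieltjes transform of $\mu_{\phi,\psi}(f)$ satisfies (1) with $\theta_1=\mathbf Ev$ and $\theta_2=\mathbf E\beta$ if and only if $f$ is affine. If $f$ is non-constant, $\mu_{\phi,\psi}(f)$ is not a rescaled Marchenko–Pastur law of ratio $\phi/\psi$.*

The second statement confirms the qualitative finding of [18]. The first reflects the fact that all entries of a row share one bias. Joint cumulants such as that of $(Y_{ij},Y_{ij},Y_{ik},Y_{ik})$ are then in general of order one, and they are not among those retained in [18].

## 3 Outline of proof of Theorems 2.2 and 2.5

The functions $F$ and $H$ are entire. Gaussian convolution is injective on activations and bijective on polynomials. Hence $F$ is a polynomial exactly when $f$ is, and $f$ and $\tilde f$ are equivalent as soon as

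$$\tilde\beta(x)\equiv\beta(x)\quad\text{or}\quad\tilde\beta(x)\equiv\beta(-x).\tag{6}$$

Moreover, $\mu$ determines $\nu$. Indeed, for large negative $z$ equation (5) reads

$$S(-zg/\hat g)=\hat g,\tag{7}$$

and $-zg/\hat g\to\infty$ as $z\to-\infty$. So $S$ is known on a half-line.

The first step differentiates a log-determinant with respect to the width.

**Proposition 3.1 (Joint law).** *Two activations are isospectral at $\sigma$ if and only if $(v(b),\beta(b))$ and $(\tilde v(b),\tilde\beta(b))$ have the same law.*

We must now recover a parametrised curve from the measure that it carries. Analyticity alone does not suffice. With $\Phi$ the Gaussian distribution function, ReLU has $\beta=\Phi^2$ and $|x|$ has $\beta=(2\Phi-1)^2$. For $\sigma=1$, both variables $\beta(b)$ are distributed as the square of a uniform variable on $[0,1]$.

The difficulty is that a curve may retrace itself. The next lemma isolates this by a variant of the greatest common right factor of Eremenko and Rubel [11].

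**Lemma 3.2 (Common parametrisation).** *Suppose that the two laws in Proposition 3.1 agree and that $\beta$ is non-constant. Then there are $\mathcal R\in\{\mathbb C,\mathbb C\setminus\{0\}\}$, holomorphic functions $V,U$ on $\mathcal R$, and holomorphic maps $h,\tilde h:\mathbb C\to\mathcal R$ such that*

$$(v,\beta)=(V,U)\circ h,\qquad(\tilde v,\tilde\beta)=(V,U)\circ\tilde h,\qquad h(b)\overset{d}{=}\tilde h(b).$$

The main step uses the particular way in which $v$ and $\beta$ are linked by (2).

**Proposition 3.3 (Polynomial factors).** *If in addition $f$ is sectorial, then $h$ and $\tilde h$ are polynomials.*

The last ingredient bounds the number of relations between Gaussian averages of rational functions. Write $R^{\rm ev}(x)=\frac12(R(x)+R(-x))$.

**Proposition 3.4 (Gaussian relations).** *Let $k\supset\mathbb C$ be a field of meromorphic functions on a plane domain, of finite transcendence degree $n\ge1$. Let $R_1,\dots,R_r\in k(x)$ be bounded at $x=\infty$ and have only simple poles. Assume that each pole is a non-constant holomorphic function in $k$ that takes no real value. If $\mathbf ER_i(b)\equiv0$ for all $i$, then the $k$-span of the $R_i^{\rm ev}$ has dimension at most $n-1$.*

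The case $n=1$ gives a statement close to the work of Linnik and Eidlin [10, 15] on maps preserving normality.

**Corollary 3.5.** *If $h,\tilde h$ are non-constant complex polynomials with $h(b)\overset d=\tilde h(b)$, then $\tilde h(x)\equiv h(x)$ or $\tilde h(x)\equiv h(-x)$.*

For non-affine sectorial $f$, these statements give (6). For affine $f$, the function $\beta$ is constant and (6) follows directly from Proposition 3.1. Sinusoids are treated in Appendix A.4, which completes the proof of Theorem 2.2.

For Theorem 2.5, equations (3) and (4) supply three Gaussian relations between the three functions $s,u,\tilde u$. By Proposition 3.4 they cannot be independent. We show that their dependence forces (6).

## 4 Conclusion

A Gaussian bias changes the information in the spectrum of a random layer from two numbers to a whole function. Two questions remain open. We do not know whether a single spectrum suffices for a non-polynomial activation such as ReLU. We also do not know whether the exceptional set in Theorem 2.4 is always empty.

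## Broader impact

These are uniqueness theorems for exact limiting distributions of untrained networks. They provide no method for reconstructing a deployed model from finite data.

## References

[1] B. Adlam, J. Levinson, J. Pennington, *A random matrix perspective on mixtures of nonlinearities in high dimensions*, arXiv:1912.00827.

[2] J. Ax, *On Schanuel's conjectures*, Ann. of Math. 93 (1971).

[3] Z. Bai, W. Zhou, *Large sample covariance matrices without independence structures in columns*, Statist. Sinica 18 (2008).

[4] P. D. Barry, *On a theorem of Besicovitch*, Quart. J. Math. 14 (1963).

[5] L. Benigni, S. Péché, *Eigenvalue distribution of some nonlinear models of random matrices*, Electron. J. Probab. 26 (2021).

[6] H. Bercovici, D. Voiculescu, *Free convolution of measures with unbounded support*, Indiana Univ. Math. J. 42 (1993).

[7] D. Blázquez-Sanz, G. Casale, J. Freitag, J. Nagloo, *A differential approach to Ax–Schanuel, I*, arXiv:2102.03384.

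[8] R. P. Boas, *Entire Functions*, Academic Press (1954).

[9] I. Dabo, C. Male, *A traffic approach for profiled Pennington–Worah matrices*, arXiv:2409.13433.

[10] V. L. Eidlin, *On some classes of transformations preserving the Gaussian measure*, Theory Probab. Appl. 17 (1973).

[11] A. Eremenko, L. A. Rubel, *The arithmetic of entire functions under composition*, Adv. Math. 124 (1996).

[12] Z. Fan, Z. Wang, *Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks*, NeurIPS (2020).

[13] A. Guionnet, V. Piccolo, *Global law of conjugate kernel random matrices with heavy-tailed weights*, arXiv:2502.18428.

[14] M. Kac, *Can one hear the shape of a drum?*, Amer. Math. Monthly 73 (1966).

[15] Yu. V. Linnik, V. L. Eidlin, *A remark on analytic transformations of normal vectors*, Theory Probab. Appl. 13 (1968).

[16] C. Louart, Z. Liao, R. Couillet, *A random matrix approach to neural networks*, Ann. Appl. Probab. 28 (2018).

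[17] J. Pennington, P. Worah, *Nonlinear random matrix theory for deep learning*, NeurIPS (2017).

[18] V. Piccolo, D. Schröder, *Analysis of one-hidden-layer neural networks via the resolvent method*, NeurIPS (2021), arXiv:2105.05115.

[19] G. Pólya, *On an integral function of an integral function*, J. London Math. Soc. 1 (1926).

[20] F. Rubio, X. Mestre, *Spectral convergence for a general class of random matrices*, Statist. Probab. Lett. 81 (2011).

[21] H. Tiomoko Ali, Z. Liao, R. Couillet, *Random matrices in service of ML footprint: ternary random features with no performance loss*, arXiv:2110.01899.

[22] J. Wang, J. Bento, *Optimal activation functions for the random features regression model*, arXiv:2206.01332.

[23] *Can one hear the shape of a random matrix?*, arXiv:2612.34713.

## A Proof of Theorem 2.2

### A.1 Proof of Proposition 3.1

Equal laws give equal spectra by Proposition 2.1. For the converse, define

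$$\Lambda(s,\psi)=\min_{u>0}\bigl[\mathbf E\log(s+\alpha+u\beta)+\psi(u-1-\log u)\bigr].\tag{8}$$

The derivative of the bracket with respect to $\log u$ is strictly increasing, and it vanishes exactly at the solution of (3). By the implicit function theorem this unique minimiser is real-analytic in $(s,\psi)$. Differentiating (8) gives

$$\partial_s\Lambda=S,\qquad\partial_\psi\Lambda=u-1-\log u.$$

As $s\to\infty$, we have $u\to1$ and $\Lambda-\log s\to0$. Thus $S$ determines $\Lambda$.

Let $f$ and $\tilde f$ be isospectral. By (7) and analyticity in $\psi$, we have $S=\tilde S$ for all $s,\psi>0$. Hence $\Lambda=\tilde\Lambda$. Since $u-1-\log u$ is injective on $(0,1]$, it follows that $u=\tilde u$.

If $\beta\equiv0$, then $u=\tilde u=1$, so $\tilde\beta\equiv0$ and both activations are constant. Otherwise (3) shows that, for fixed $s$, every $u\in(0,1)$ occurs for some $\psi$. Therefore

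$$\mathbf E\frac1{s+\alpha+u\beta}=\mathbf E\frac1{s+\tilde\alpha+u\tilde\beta}\qquad\text{for all }s>0,\ u\in(0,1).$$

So $\alpha+u\beta$ and $\tilde\alpha+u\tilde\beta$ have the same law for each such $u$. The Laplace transforms of $(\alpha,\beta)$ and $(\tilde\alpha,\tilde\beta)$ then agree on an open cone, and the two laws coincide. ∎

### A.2 Growth in the complex plane

Let $\gamma$ be the standard Gaussian density, and let $\mathcal M(r,K)=\max_{|z|=r}|K(z)|$. For $z=x+iy$ and real $t$ we have $|\gamma(t-z)|=\gamma(t-x)e^{y^2/2}$. Hence for every activation there is an integer $N\ge1$ with

$$|F(z)|+|F'(z)|+|H(z)|\le C(1+|z|)^{N-1}e^{y^2/2}.\tag{9}$$

In particular, $\log\mathcal M(r,v)$ and $\log\mathcal M(r,\beta)$ are at most $O(r^2)$. Put $\Delta=\Delta_-\cup[-a,a]\cup\Delta_+$.

**Lemma A.1.** *(a) If $f$ is sectorial, then $F'$ has polynomial growth on $\Delta$.*

*(b) An entire function $K$ with polynomial growth on $\Delta$ and $\log\mathcal M(r,K)=o(r^2)$ is a polynomial.*

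*Proof.* (a) By symmetry it suffices to take $z\in\Delta_+$. In $F'(z)=\int f(t)(t-z)\gamma(t-z)\,dt$, replace $[a,\infty)$ by the segment $[a,z]$ followed by the ray $z+[0,\infty)$. Both lie in $\Delta_+$. On $(-\infty,a]$ we have $\Re\bigl((t-z)^2\bigr)\ge(a-t)^2$. On the segment we have $\Re\bigl((t-z)^2\bigr)\ge0$. On the ray, $t-z$ is real. Each of the three integrals is therefore polynomially bounded in $|z|$.

(b) On the upper component of $\mathbb C\setminus\Delta$ consider $\log^+\bigl(|K(z)|/(C|z+i|^p)\bigr)$. Choose $C,p$ so that it vanishes on the boundary, and extend it by zero. The result is subharmonic, is $o(|z|^2)$, and vanishes outside a sector of opening $\pi/2$. By the Phragmén–Lindelöf principle it is zero. The lower component is treated in the same way, and Liouville's theorem applies. ∎

For $\omega\in(0,\infty]$ let $\kappa(\omega)=(1-e^{-\omega^2})/\omega^2$, with $\kappa(\infty)=0$. This function is strictly decreasing and smaller than $1$. The next lemma adapts the Wiman–Valiron idea of working near points of maximum modulus.

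**Lemma A.2.** *For every non-polynomial activation there are $\omega\in(0,\infty]$ and points $z_n\in\mathbb C$ such that*

$$|\beta(z_n)|\to\infty,\qquad\frac{v(z_n)}{\beta(z_n)}\to\kappa(\omega),\qquad\frac{\log|v(z_n)|}{\log|\beta(z_n)|}\to1.$$

*If $\omega<\infty$, then $F$ has exponential type at most $\omega$.*

*Proof.* Write $F=T+z^NF_1$, where $T$ is a polynomial of degree less than $N$ and $F_1$ is transcendental entire. By (9), $F_1$ tends to zero at infinity in every horizontal strip. The function

$$L(y)=\log\max_{x\in\mathbb R}|F_1(x+iy)|$$

is even. It is convex by the three lines theorem and unbounded by Liouville's theorem. Set $\omega=\lim_{y\to\infty}L(y)/y\in(0,\infty]$. We have

$$|F(z)|\le C(1+|z|)^Ne^{L(y)},\tag{10}$$

which proves the last assertion.

Let $y_n\to\infty$ be points where $L$ is differentiable, and put $\xi_n=L'(y_n)$. Then $\xi_n\to\omega$, and convexity together with (9) gives $\xi_n=O(y_n)$. Let $z_n$ maximise $|F_1|$ on the line $\Im z=y_n$. The function $\log|F_1(z)|-L(\Im z)$ is maximal at $z_n$, so $F_1'(z_n)/F_1(z_n)=-i\xi_n$. Consequently

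$$|F(z_n)|\sim|z_n|^Ne^{L(y_n)},\qquad\beta(z_n)=-(1+o(1))\,\xi_n^2F(z_n)^2.\tag{11}$$

Note that $\log|F(z_n)|\ge cy_n$ while $\log\xi_n=O(\log y_n)$. Since $v=H-F^2$, all three limits follow if we can choose $y_n$ so that

$$H(z_n)/F(z_n)^2\to e^{-\omega^2}.\tag{12}$$

If $\limsup L(y)/y^2>0.3$, then $\omega=\infty$. We choose $y_n$ with $L(y_n)\ge0.3y_n^2$, and (12) follows from (9) and (11).

Otherwise $L(y)\le0.35y^2+C$. In this case

$$H(z)=\frac1\pi\int_{\mathbb C}F(z+w)F(z+\bar w)e^{-|w|^2}\,d^2w.\tag{13}$$

Indeed, by (10) the integral converges locally uniformly in $z$. For real $z$, integrating the Taylor series over circles gives $\sum_{k\ge0}F^{(k)}(z)^2/k!$, which is $H(z)$ by (2).

Let $y_n$ maximise $L(y)-0.4(y-n)^2$ on $\mathbb R$. Since $L$ is even and convex, $y_n\ge n$. A parabola touches $L$ from above at $y_n$, so $L$ is differentiable there and

$$0\le L(y_n+q)-L(y_n)-\xi_nq\le0.4q^2\qquad(q\in\mathbb R).\tag{14}$$

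Put $G_n(w)=e^{i\xi_nw}F(z_n+w)/F(z_n)$. By (10), (11) and (14),

$$|G_n(w)|\le C(1+|w|)^Ne^{0.4(\Im w)^2},$$

so the $G_n$ form a normal family. Formula (13) becomes

$$\frac{H(z_n)}{F(z_n)^2}=\frac1\pi\int_{\mathbb C}G_n(w)G_n(\bar w)e^{-|w|^2}\,e^{-2i\xi_n\Re w}\,d^2w.$$

The integrand is dominated by $C(1+|w|)^{2N}e^{-0.2|w|^2}$. Hence the functions $G_n(w)G_n(\bar w)e^{-|w|^2}$ form a precompact set in $L^1$. If $\omega=\infty$, the Riemann–Lebesgue lemma gives (12).

If $\omega<\infty$, the middle term of (14) tends to zero for fixed $q$. Thus $\limsup|G_n(w)|\le1$ for each $w$. Since $G_n(0)=1$, Liouville's theorem gives $G_n\to1$. The integral then tends to $\frac1\pi\int e^{-|w|^2-2i\omega\Re w}\,d^2w=e^{-\omega^2}$. ∎

### A.3 Proof of Proposition 3.3

We use two classical results on non-constant entire functions.

* **Pólya [19].** Given $K$ and $h$, there is $c>0$ with $\mathcal M(r,K\circ h)\ge\mathcal M\bigl(c\mathcal M(r/2,h),K\bigr)$ for large $r$. If $K\circ h$ has finite order, then $h$ is a polynomial or $K$ has order zero.
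* **Barry [4].** If $K$ has order zero, the set of $R$ with $\min_{|z|=R}|K(z)|\ge\mathcal M(R,K)^{1/2}$ has logarithmic density one.

Suppose first that $f$ is a polynomial. Then $U\circ h=\beta$ is a non-constant polynomial, so $h$ has finite fibres and is a polynomial by Picard's theorem. It follows that $\mathcal R=\mathbb C$ and that $U,V$ are polynomials. By (2), $V/U\to1$ at infinity. If $\tilde f$ were not a polynomial, Lemma A.2 would give points $\tilde h(z_n)\to\infty$ along which $V/U\to\kappa(\omega)<1$. So $\tilde f$ is a polynomial, and hence so is $\tilde h$.

From now on $f$ is sectorial and not a polynomial. Thus $\beta$ is transcendental.

*Step 1: $U$ and $V$ are not both rational.* Suppose they are, and take $z_n$ from Lemma A.2. Along a subsequence, $h(z_n)$ tends to a pole of $U$ on the Riemann sphere. The third limit in the lemma shows that $V$ has a pole of the same order there. Hence $V/U$ has a non-zero limit, so $\omega<\infty$. Then $F'$ has exponential type and is a polynomial by Lemma A.1, a contradiction.

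Let $K\in\{U,V\}$ be non-rational.

*Step 2: $\mathcal R=\mathbb C$.* Otherwise $h=e^q$ with $q$ entire. As $K$ has an essential singularity at $0$ or $\infty$, we have $\log\mathcal M(R,K\circ\exp)/R\to\infty$. Pólya's inequality and (9) give $\mathcal M(r,q)=o(r^2)$. So $q$ is affine and $\beta$ is periodic.

Every $z$ can then be moved by periods to a point of modulus $O(1+|z|)$. This point can be taken in $\Delta_+$ if the period is real, and in a fixed horizontal strip if it is not. By Lemma A.1(a) or (9), $\beta$ has polynomial growth on $\mathbb C$, a contradiction.

*Step 3: $h$ is a polynomial.* Now $K$ is transcendental entire, so $\log\mathcal M(R,K)/\log R\to\infty$. Pólya's inequality and (9) give $\log\mathcal M(r,h)=o(r^2)$.

Suppose $h$ is transcendental. Then $U$ has order zero. By Barry's theorem, for every large $\rho$ there is $R\in[\rho^{1/2},\rho]$ such that $|U|\ge cR^{1/2}\ge c\rho^{1/4}$ on the circle of radius $R$.

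Let $z\in\Delta$ be such that $\rho=|h(z)|$ is large. Join $0$ to $z$ by a path in $\Delta$ that stays in the closed disc of radius $|z|$. At some point of this path $|h|=R$, and there $|\beta|\ge c\rho^{1/4}$. Lemma A.1(a) now bounds $\rho$ by a polynomial in $|z|$. By Lemma A.1(b), $h$ is a polynomial after all.

*Step 4: $\tilde h$ is a polynomial.* By Lemma A.1, the transcendental function $\beta=U\circ h$ has order two. Since $h$ is a polynomial, $U$ has positive order. By (9), $\tilde\beta=U\circ\tilde h$ has finite order. Pólya's theorem shows that $\tilde h$ is a polynomial. ∎

### A.4 Sinusoids

Constants are sectorial, so we may assume $F'(x)=a\sin(\omega x+\theta)$ with $a,\omega>0$, after redefining $\theta$. Put

$$\lambda_k=\int_0^{\omega^2}\frac{t^k}{k!}e^{t-\omega^2}\,dt>0.$$

Then $\lambda_0=\omega^2\kappa(\omega)$ and $\lambda_{k-1}+\lambda_k=\omega^{2k}/k!$. For every activation, (2) can therefore be rewritten on $\mathbb R$ as

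$$v-\kappa(\omega)\beta=\sum_{k\ge1}\frac{\lambda_k}{\omega^{2k+2}}\Bigl[\omega^2(F^{(k)})^2+(F^{(k+1)})^2\Bigr].\tag{15}$$

For our sinusoid the $k$-th bracket equals $a^2\omega^{2k}$, so $v-\kappa(\omega)\beta$ is constant.

Let $\tilde f$ be isospectral to $f$. By Proposition 3.1, $\tilde v-\kappa(\omega)\tilde\beta$ equals the same constant, on $\mathbb R$ and hence on $\mathbb C$. Moreover $\tilde F'$ is non-constant and $|\tilde F'|\le a$ on $\mathbb R$, so $\tilde f$ is not a polynomial. Lemma A.2 and the injectivity of $\kappa$ show that $\tilde F'$ has exponential type at most $\omega$.

The Duffin–Schaeffer inequality [8, Section 11.4] states that a real entire function $G$ of exponential type at most $\omega$, with $|G|\le a$ on $\mathbb R$, satisfies $G'^2+\omega^2G^2\le a^2\omega^2$ on $\mathbb R$. Applying it repeatedly shows that the $k$-th bracket for $\tilde f$ is at most $a^2\omega^{2k}$. By (15), all these bounds are equalities.

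Differentiating the equality for $k=1$ gives $\tilde F'''=-\omega^2\tilde F'$. Hence $\tilde F'(x)=a\sin(\omega x+\tilde\theta)$. Finally,

$$\mathbf E\beta=\tfrac12a^2\bigl(1-e^{-2\omega^2\sigma^2}\cos2\theta\bigr),$$

so $\cos2\tilde\theta=\cos2\theta$. Thus $\tilde\theta\equiv\pm\theta$ modulo $\pi$, and (6) holds. ∎

## B Proof of Theorem 2.5

In this appendix we rescale the variable $x$ so that $b$ is standard Gaussian.

### B.1 Proof of Proposition 3.4

The function $w(\zeta)=\mathbf E(b-\zeta)^{-1}$ on $\mathbb C\setminus\mathbb R$ is odd. Gaussian integration by parts gives $w'=-1-\zeta w$. We need an inequality of Ax–Schanuel type for $w$. The proof follows Ax's method of differential forms [2] and uses the structure equations, as in [7].

**Lemma B.1.** *Let $\zeta_1,\dots,\zeta_N$, with $N\ge1$, be non-constant holomorphic functions on a domain. Suppose that they take no real value and that $\zeta_i\not\equiv\pm\zeta_j$ for $i\ne j$. Put $w_j=w\circ\zeta_j$. Then $\mathbb C(\zeta_1,w_1,\dots,\zeta_N,w_N)$ has transcendence degree at least $N+1$ over $\mathbb C$.*

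*Proof.* Let $\mathcal K$ be the field of meromorphic functions on the domain, with its usual derivation $\partial$. We work with Kähler differentials of $\mathcal K$ over $\mathbb C$. Elements of $\mathcal K$ are algebraically independent exactly when their differentials are $\mathcal K$-linearly independent.

If $dx/x=dy$, then $x$ and $y$ are constant. Otherwise they would be meromorphic functions on a compact Riemann surface, on which $dx/x$ has a non-zero residue and $dy$ has none.

Set $e_j=\exp(\zeta_j^2/2)$ and

$$\eta_j=\frac{de_j}{e_j}-\zeta_j\,d\zeta_j,\qquad\vartheta_j=e_j\bigl(dw_j+(1+\zeta_jw_j)\,d\zeta_j\bigr).$$

By the preceding remark, $\eta_j\neq0$, and $\eta_i=\eta_j$ only if $\zeta_i^2-\zeta_j^2$ is constant. Direct calculation gives

$$\iota_\partial\eta_j=\iota_\partial\vartheta_j=0,\qquad d\eta_j=0,\qquad d\vartheta_j=\eta_j\wedge\vartheta_j.$$

So the Lie derivative $\iota_\partial d+d\iota_\partial$ annihilates the $\mathbb C$-span $\mathcal U$ of all these forms.

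It follows that $\mathbb C$-independent elements of $\mathcal U$ are $\mathcal K$-independent. Indeed, take a shortest $\mathcal K$-linear relation with one coefficient equal to $1$. Its Lie derivative is a shorter relation, so all its coefficients are constant. In particular, $\bigwedge^2_{\mathbb C}\mathcal U$ embeds in the space of two-forms, and $d$ maps $\mathcal U$ into it.

Suppose the transcendence degree is at most $N$. The $\vartheta_j$ lie in the $\mathcal K$-span of the $d\zeta_i$ and $dw_i$, which has dimension at most $N$. They also lie in the kernel of $\iota_\partial$, which is non-zero on that span. Hence they are dependent: $\sum c_j\vartheta_j=0$ with constants $c_j$ not all zero.

Choose a linear functional $\ell$ on $\mathcal U$ such that every $\ell(\eta_j)$ is non-zero, and such that $\ell(\eta_i)=\ell(\eta_j)$ only if $\eta_i=\eta_j$. Consider the operator $T=\iota_\ell\circ d$ on $\mathcal U$. Put $k_j=\ell(\vartheta_j)/\ell(\eta_j)$ and $\hat\vartheta_j=\vartheta_j-k_j\eta_j$. Then

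$$T\vartheta_j=T\hat\vartheta_j=\ell(\eta_j)\hat\vartheta_j.$$

Apply $T$ to the relation and separate eigenspaces. We obtain a non-trivial relation $\sum_{j\in J}c_j\hat\vartheta_j=0$, where all $\eta_j$ with $j\in J$ coincide.

For $j\in J$ we can write $\zeta_j^2=t+a_j$, with one non-constant $t\in\mathcal K$ and distinct constants $a_j$. The form $\hat\vartheta_j$ is obtained from $\vartheta_j$ by replacing $w_j$ with $w_j+k_j/e_j$. Put $c_j'=c_je^{a_j/2}$ and $y=\sum_{j\in J}c_j'(w_j+k_j/e_j)$. The relation becomes

$$2\,dy+\Bigl(y+\sum_{j\in J}\frac{c_j'}{\zeta_j}\Bigr)dt=0.$$

So $y$ is an algebraic function of $t$ satisfying $2y'+y=-\sum_{j\in J}c_j'(t+a_j)^{-1/2}$.

Fix $j\in J$ with $c_j'\ne0$. Continue $y$ along a loop that winds once around $-a_j$ and around no other $-a_i$, and call the result $y^*$. Then $y_1=(y-y^*)/(2c_j')$ is algebraic and solves $2y_1'+y_1=-1/\zeta_j$. In the variable $\zeta=\zeta_j$, this reads $dy_1/d\zeta=-1-\zeta y_1$. Every solution of this equation is entire, so $y_1$ is a polynomial in $\zeta$. Comparing degrees gives a contradiction. ∎

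*Proof of Proposition 3.4.* If there are no poles, all $R_i$ vanish. Otherwise let $\zeta_1,\dots,\zeta_N$ represent the poles up to sign. Every element of the span of the $R_i^{\rm ev}$ has the form

$$c_0+\sum_j\frac{c_j\zeta_j}{x^2-\zeta_j^2},\qquad c_0,\dots,c_N\in k.$$

Its expectation $c_0+\sum_jc_jw_j$ vanishes, so the element is determined by $(c_1,\dots,c_N)$. If the span has dimension $d$, the $w_j$ therefore satisfy $d$ affine relations over $k$ with independent linear parts. The field $k(w_1,\dots,w_N)$ then has transcendence degree at most $n+N-d$. Lemma B.1 gives $d\le n-1$. ∎

### B.2 Recovering the polynomial

By (7), $S=\tilde S$. By (4), $s(1-sS)\to\mathbf Ev$ as $s\to\infty$, so $\mathbf Ev=\mathbf E\tilde v$. This settles the case in which both polynomials are affine. We may therefore assume $\deg f\ge2$.

By (2), $\beta$ has even degree $D=2\deg f-2$ and leading coefficient $\ell>0$, while $\deg\alpha=D-2$. Set

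$$p(x)=s+\alpha(x)+u(s)\beta(x),\qquad R(x)=\frac{\beta(x)}{p(x)}-\frac{\psi(1-u)}u.$$

Then $\mathbf ER(b)=0$ by (3). As $s\to\infty$, we have $u\to1$, and the roots of $p$ are asymptotic to the $D$ roots of $\ell x^D=-s$. For large $s$ they are therefore simple, non-real and non-constant. We regard all functions of $s$ as holomorphic functions on a thin complex neighbourhood of a half-line $(s_0,\infty)$.

*Step 1: $s$ and $u$ are algebraically independent.* We have $R^{\rm ev}\ne0$, because $R(\infty)\to1$ as $s\to\infty$. Apply Proposition 3.4 to the field generated by $s$, $u$ and the roots of $p$. Its transcendence degree must be at least two, which proves the claim.

Since $p$ is monic of degree one in $s$, Gauss's lemma shows that it is irreducible in $\mathbb C(s,u)[x]$. So either $p(x)$ and $p(-x)$ are coprime, or $p$ is even. In the latter case $\alpha$ and $\beta$ are even. In both cases, for $q=c_0+c_1\beta$, the poles of $(q/p)^{\rm ev}$ are exactly the points $\pm\zeta$ with $p(\zeta)=0$ and $q(\zeta)\ne0$. This has two consequences.

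(a) The poles of $R^{\rm ev}$ are exactly the zeros of $p(x)p(-x)$. Indeed, $\beta(\zeta)\neq0$ for non-constant $\zeta$.

(b) If $((1-c\beta)/p)^{\rm ev}$ has no pole for some meromorphic function $c$ of $s$, then $u\in\mathbb C(s,S)$. Indeed, $p$ then divides $1-c\beta$, so $1-c\beta=c'p$. Comparing the coefficients of $x^D$ gives $-c=c'u$, and hence $1=c'(s+\alpha)$. So $\alpha$ is constant, and (3) and (4) yield $1=(s+\alpha)S+\psi(1-u)$.

*Step 2: $\tilde f$ is not affine.* Otherwise $S=\tilde S$ is algebraic over $\mathbb C(s)$. The field generated by $s,u,S$ and the roots of $p$ then has transcendence degree two. By Proposition 3.4, $(1/p-S)^{\rm ev}$ is a multiple of $R^{\rm ev}$. By (b), $u$ is algebraic over $\mathbb C(s)$, contradicting Step 1.

Thus Step 1 also applies to $\tilde f$. Let $k$ be the field generated by $s,u,\tilde u$ and the roots of $p$ and $\tilde p$. Its transcendence degree is two or three.

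*Step 3: the transcendence degree is two.* Suppose it is three. A common zero $\zeta$ of $p(x)p(-x)$ and $\tilde p(x)\tilde p(-x)$ would give $u,\tilde u\in\mathbb C(s,\zeta)$, so there is none. By (a), $R^{\rm ev}$ and $\tilde R^{\rm ev}$ are linearly independent.

Since $S=\tilde S$, the function $1/p-1/\tilde p$ also has mean zero. Proposition 3.4 gives

$$(1/p-1/\tilde p)^{\rm ev}=cR^{\rm ev}-\tilde c\tilde R^{\rm ev}\qquad\text{for some }c,\tilde c\in k.$$

So $((1-c\beta)/p)^{\rm ev}$ and $((1-\tilde c\tilde\beta)/\tilde p)^{\rm ev}$ differ by an element of $k$. They have no common pole, and hence no poles at all. By (b), both $u$ and $\tilde u$ lie in $\mathbb C(s,S)$, a contradiction.

*Step 4: conclusion.* By Step 3 and Proposition 3.4, $R^{\rm ev}$ and $\tilde R^{\rm ev}$ are proportional. By (a), $p(x)p(-x)$ and $\tilde p(x)\tilde p(-x)$ have the same zeros. Their moduli are asymptotic to $(s/\ell)^{1/D}$, so $D=\tilde D$ and $\ell=\tilde\ell$. Each product has either $2D$ simple zeros or $D$ double zeros, so the multiplicities agree too. With $P=p/u$ and $\tilde P=\tilde p/\tilde u$ we get

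$$P(x)P(-x)=\tilde P(x)\tilde P(-x).\tag{16}$$

For real $s$, both $P(0)$ and $\tilde P(0)$ are positive. They are therefore equal, which means

$$\frac1{\tilde u}=\frac{(s+\alpha(0))/u+\beta(0)-\tilde\beta(0)}{s+\tilde\alpha(0)}.\tag{17}$$

Hence $\tilde P\in\mathbb C(s,u)[x]$. Irreducibility of $P$ and (16) give $\tilde P(x)=P(\pm x)$. After reflecting $\tilde f$ if necessary, $\tilde P=P$.

Differentiating in $x$ gives $\beta'+\alpha'/u=\tilde\beta'+\tilde\alpha'/\tilde u$. By (17) and Step 1, this is an identity in the independent variables $s$ and $1/u$. Set $1/u=0$ and let $s\to\infty$ to obtain $\beta'=\tilde\beta'$.

So $\beta-\tilde\beta=(F'-\tilde F')(F'+\tilde F')$ is constant. If this constant were non-zero, both factors, and hence $F'$, would be constant. Thus $\beta=\tilde\beta$, which is (6). ∎

## C Proofs of auxiliary results

*Proof of Lemma 3.2.* Let $\mathcal G$ be the set of irreducible germs of analytic curves in $\mathbb C^2$, and let $\pi:\mathcal G\to\mathbb C^2$ send a germ to its base point. We use three standard facts.

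* Each such germ has an injective holomorphic parametrisation by a disc, its Puiseux parametrisation.
* A non-constant holomorphic map germ from $\mathbb C$ to $\mathbb C^2$ has such a germ as its image, and factors holomorphically through that parametrisation.
* Distinct germs with the same base point have representatives that meet only at this point.

The parametrisations are therefore charts that make $\mathcal G$ a Hausdorff complex one-manifold, on which $\pi$ is holomorphic. The non-constant maps $(v,\beta)$ and $(\tilde v,\tilde\beta)$ lift to holomorphic maps $h,\tilde h:\mathbb C\to\mathcal G$. Their images lie in connected components $\mathcal R$ and $\tilde{\mathcal R}$, which are second countable by Radó's theorem.

By the third fact, the pairs of distinct points of $\mathcal R\cup\tilde{\mathcal R}$ with the same image under $\pi$ form a discrete set. This set is countable, so $\pi$ is injective on $\mathcal R\cup\tilde{\mathcal R}$ outside a countable set. The variables $h(b)$ and $\tilde h(b)$ have no atoms, and an injective Borel map between standard Borel spaces has a Borel inverse. Hence $\pi(h(b))\overset d=\pi(\tilde h(b))$ implies $h(b)\overset d=\tilde h(b)$. In particular $\mathcal R=\tilde{\mathcal R}$.

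The surface $\mathcal R$ is not compact, because $\pi$ is non-constant. It is not covered by the disc, because $h$ is non-constant. By uniformisation it is $\mathbb C$ or $\mathbb C\setminus\{0\}$. Take $(V,U)=\pi$. ∎

*Proof of Corollary 3.5.* Let $y$ range over a disc that avoids $h(\mathbb R)\cup\tilde h(\mathbb R)$ and the critical values of both polynomials. The roots of $h-y$ and $\tilde h-y$ generate a field of transcendence degree one. The function $(h-y)^{-1}-(\tilde h-y)^{-1}$ has mean zero, so its even part vanishes by Proposition 3.4. Comparing poles in $y$ gives $\tilde h(x)\in\{h(x),h(-x)\}$ for every real $x$. One of the two alternatives holds for infinitely many $x$, and hence identically. ∎

*Proof of Theorem 2.4.* Suppose that the set has an accumulation point in $(0,\infty)$. For a bounded continuous function $\chi$, the integral

$$\int_{\mathbb R}\bigl[\chi(\beta(x))-\chi(\tilde\beta(x))\bigr]e^{-x^2/(2\sigma^2)}\,dx$$

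is analytic in $\sigma>0$. By Proposition 3.1 it vanishes on the set, and hence for all $\sigma$. By uniqueness of the Laplace transform, the even part of the bracket vanishes. Since $\chi$ is arbitrary, $\tilde\beta(x)\in\{\beta(x),\beta(-x)\}$ for every real $x$. The identity theorem gives (6). ∎

*Proof of Proposition 2.6.* Let bars denote the objects defined by (3)–(5) and (8) when $(\alpha,\beta)$ is replaced by the constants $(\bar\alpha,\bar\beta)=(\mathbf E\alpha,\mathbf E\beta)$. Then $\bar\nu$ is a shifted and rescaled Marchenko–Pastur law. For $\bar\mu$, equations (3), (4) and (7) give

$$1+zg=(\bar\alpha+\bar u\bar\beta)\hat g,\qquad\bar u=\frac1{1+\bar\beta\hat g/\psi}.$$

Eliminating $\bar u$ gives (1) with $\theta_1=\mathbf Ev$ and $\theta_2=\mathbf E\beta$. By the implicit function theorem in the variables $zg$ and $1/z$, equation (1) has only one solution with $zg\to-1$ at infinity. So we must show that $\mu=\bar\mu$ exactly when $f$ is affine.

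For affine $f$, both $\alpha$ and $\beta$ are constant, so $\mu=\bar\mu$. Conversely, let $f$ be non-constant and $\mu=\bar\mu$. Then $\Lambda=\bar\Lambda$ for all $s$. Inserting $\bar u$ in (8) and using Jensen's inequality, we find

$$0=\Lambda-\bar\Lambda\le\mathbf E\log(s+\alpha+\bar u\beta)-\log(s+\bar\alpha+\bar u\bar\beta)\le0.$$

Equality forces $\alpha+\bar u(s)\beta$ to be constant for every $s$. Since $\bar\beta>0$, we have $\bar u(s)<1$, while $\bar u(s)\to1$ as $s\to\infty$. So $\bar u$ takes more than one value. Hence $\beta$ is constant and $f$ is affine.

Finally, suppose $\mu$ is a rescaled Marchenko–Pastur law of ratio $\phi/\psi$. By (7), $\nu$ is a point mass, located at its mean $\mathbf Ev$. Thus $\Lambda=\log(s+\mathbf Ev)$. For non-constant $f$, however, the minimiser in (8) is smaller than $1$. This gives $\Lambda<\mathbf E\log(s+v)\le\log(s+\mathbf Ev)$, a contradiction. ∎

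## D The global law

*Proof of Proposition 2.1.* We linearise the conditional covariance, in the manner of [1, 12], and use two published results.

* **Bai and Zhou [3, Theorem 1.1].** Let a matrix have $m$ i.i.d. columns $y\in\mathbb R^{n_1}$. Suppose that $\Sigma=\mathbf Eyy^*$ has bounded norm and limiting spectral law $\nu$, and that $\operatorname{Var}(y^*Ay)=o(n_1^2)$ for all deterministic $A$ of bounded norm. Then the limiting law of its sample covariance matrix is given by (5).
* **Rubio and Mestre [20, Theorem 1].** Let $A,Q$ be deterministic positive semidefinite matrices of bounded norm, and let $s>0$. The normalised traces of $(A+Q^{1/2}WW^*Q^{1/2}/n_0+s)^{-1}$ and $(A+uQ+s)^{-1}$ differ by $o(1)$ almost surely. Here $u>0$ solves $1/u=1+n_0^{-1}\operatorname{Tr}Q(A+uQ+s)^{-1}$.

Realise the matrices as corners of infinite arrays, and let $w_i$ be the rows of $W/\sqrt{n_0}$. Almost surely, the empirical law of the $b_i$ converges, $\|W\|=O(\sqrt{n_0})$, and

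$$\max_{i,j}|\langle w_i,w_j\rangle-\delta_{ij}|\le n_0^{-1/3}$$

for large $n_0$. The last bound follows from a high-moment estimate and the Borel–Cantelli lemma.

First let $f$ be bounded and Lipschitz, and condition on $W$ and $B$. The columns of $Y$ are i.i.d., and centring them is a rank-one perturbation. A centred column $y$ has bounded entries and is an $O(1)$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincaré inequality gives $\|\Sigma\|=O(1)$ and $\operatorname{Var}(y^*Ay)=O(n_1)$.

Let $c_k(i)$ be the $k$-th normalised Hermite coefficient of $f(|w_i|Z+b_i)$. Mehler's formula gives

$$\Sigma_{ij}=\sum_{k\ge1}c_k(i)c_k(j)\Bigl(\frac{\langle w_i,w_j\rangle}{|w_i||w_j|}\Bigr)^k.$$

Since $f$ is Lipschitz, $c_1(i)=F'(b_i)+O(n_0^{-1/3})$ and $\Sigma_{ii}=v(b_i)+O(n_0^{-1/3})$. For $i\ne j$ it follows that

$$\Sigma_{ij}=F'(b_i)F'(b_j)\langle w_i,w_j\rangle+O(n_0^{-2/3}).$$

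With $D=\operatorname{diag}(F'(b_i))$ we obtain

$$\bigl\|\Sigma-\operatorname{diag}(\alpha(b_i))-DWW^*D/n_0\bigr\|_F^2=O(n_0^{2/3})=o(n_1).$$

The signs in $D$ can be removed by conjugation. The theorem of Rubio and Mestre now gives (3) and (4), and the theorem of Bai and Zhou gives (5).

For a general activation, choose bounded Lipschitz functions $f_l$ with $\varepsilon_l:=\|f-f_l\|_{L^2(\mathcal N(0,2+\sigma^2))}\to0$. On the event that all $|w_i|^2$ lie in $[1/2,2]$, the corresponding feature matrices satisfy

$$\mathbf E\bigl[\|Y-Y_l\|_F^2\mid W\bigr]\le Cn_1m\,\varepsilon_l^2.$$

By the Hoffman–Wielandt inequality, the singular value distributions of $Y/\sqrt m$ and $Y_l/\sqrt m$ are then at expected Wasserstein distance $O(\varepsilon_l)$, uniformly in the dimension.

Also $(\alpha_l,\beta_l)(b)\to(\alpha,\beta)(b)$ in $L^1$. Monotonicity in (3) gives $u_l\to u$, and hence $S_l\to S$. Since $sS(s)\to1$ as $s\to\infty$, the measures $\nu_l$ converge weakly to a probability measure $\nu$ satisfying (4). The map (5) is free multiplicative convolution with a Marchenko–Pastur law, which is weakly continuous [6]. Hence $\mu_l\to\mu$. Letting first $n_0$ and then $l$ tend to infinity completes the proof. ∎
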